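# THE EXACT WORST-CASE R-ORDER OF BROYDEN'S METHOD FOR EQUATIONS WITH A LIPSCHITZ JACOBIAN

Claude

*Autonomous unpublished manuscript*

### Abstract

Broyden's method solves $n$ nonlinear equations $F(z)=0$ with a single matrix factorization and one evaluation of $F$ per iteration. Gay showed in 1979 that its R-order is at least $2^{1/(2n)}$. We determine the worst-case R-order for unit steps near a solution where the Jacobian is nonsingular and Lipschitz continuous. It is $5^{1/7}$ for $n=2$ and $2^{1/(2n-1)}$ for $n\ge3$. The same values are obtained for the superlinearly convergent runs, with bounded matrices and inverses, of every rank-one secant method whose update vector satisfies a natural bound. No such choice of update vector therefore improves the worst case. We also show that an exact Q-order, if it exists, is at least the positive root of $\rho^{2n+1}=2\rho+1$. This root is attained on a nonempty open set of initial points and matrices for every twice continuously differentiable $F$ with a nondegenerate second derivative. Finally, we give infinitely differentiable counterexamples to two conjectures of Mannel on the Q-rate of Broyden's method.

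## 1. Introduction

We study the local rate at which secant methods solve a system

$$F(z)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ and $n\ge2$. The setting is the one in which Newton's method converges quadratically.

**Assumption 1.1.** The point $z^*$ solves (1.1), the Jacobian $F'$ exists and has Lipschitz constant $L$ in a neighborhood of $z^*$, and $F'(z^*)$ is nonsingular.

There are two classical ways of reusing a factorization of $F'(z_0)$. The first is to keep it for a cycle of iterations and then refactorize, see Brent [1]. Forsgren [7] gives such a cycle, in which $2^m-1$ solves yield order $2^m$. The second is to keep the factorization throughout and correct it by rank-one terms. Given $z_0$ and $H_0$, typically $H_0=F'(z_0)^{-1}$, let $f_k=F(z_k)$, $y_k=f_{k+1}-f_k$ and

$$s_k=-H_kf_k,\qquad z_{k+1}=z_k+s_k, \tag{1.2a}$$

$$H_{k+1}=H_k+(s_k-H_ky_k)v_k^T=H_k(I-f_{k+1}v_k^T),\qquad v_k^Ty_k=1. \tag{1.2b}$$

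Broyden's "good" and "bad" methods [3] are given by $v_k=H_k^Ts_k/(s_k^TH_ky_k)$ and $v_k=y_k/\|y_k\|^2$, respectively. A comparison of the two ways of reuse requires the order of (1.2). We consider the following class.

**Definition 1.1. (Admissible rules and regular runs)** A *rule* gives $v_k$ as a function of $z_0,H_0,f_0,\dots,f_{k+1}$. It is *admissible* if for every $M$ there is a $\kappa\ge2$ such that $v_k$ is defined and $\|v_k\|\|f_k\|\le\kappa$ whenever

$$\|H_k\|\le M,\qquad \|H_k^{-1}\|\le M,\qquad f_k\ne0,\qquad \kappa\|f_{k+1}\|\le\|f_k\|.$$

A run of (1.2) is *regular* if all $f_k$ are nonzero, $z_k\to z^*$ Q-superlinearly, and $H_k$ and $H_k^{-1}$ are bounded.

The bad rule is clearly admissible. Since $H_ky_k=s_k+H_kf_{k+1}$, so is $v_k=H_k^Tc_k/(c_k^TH_ky_k)$ whenever $|c_k^Ts_k|/(\|c_k\|\|s_k\|)$ is bounded away from zero. This includes the good rule and the safeguarded projected updates of Gay and Schnabel [9]. For Broyden's own rules, regularity is automatic near the solution.

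**Theorem 1.1. (Broyden, Dennis and Moré [4])** *Let Assumption 1.1 hold, and let $(z_0,H_0)$ be sufficiently close to $(z^*,F'(z^*)^{-1})$. Then each of Broyden's two methods either terminates at $z^*$ or produces a regular run.*

The *R-order* of a run is $\liminf_k|\log\|z_k-z^*\||^{1/k}$. Its *exact Q-order* is the limit of $\log\|z_{k+1}-z^*\|/\log\|z_k-z^*\|$, if this limit exists.

For one equation, (1.2) is the secant method, of order $(1+\sqrt5)/2$. For $n$ equations, Gay [8] proved that Broyden's method terminates within $2n$ steps if $F$ is affine, see also Gerber and Luk [10] and O'Leary [14]. He deduced $2n$-step Q-quadratic convergence, and hence an R-order of at least $2^{1/(2n)}$. To our knowledge this has remained the best general bound, and the true order has not been known for any $n\ge2$. See Griewank [11] for a survey.

Mannel [13] improved Gay's bound when some equations are affine. From high-precision experiments he conjectured that the good method is $(2n-1)$-step Q-quadratic and has Q-order at least $2^{1/(2n)}$. The explicit superlinear rates of Lin, Ye and Zhang [12] do not give an order above one. The recent order bounds of Colbrook [6] and Castro Marín [5] concern methods without memory.

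The answer involves two numbers. The first is

$$\lambda_n=\min\{2^{1/(2n-1)},\,5^{1/(4n-1)}\}=\begin{cases}5^{1/7},&n=2,\\ 2^{1/(2n-1)},&n\ge3.\end{cases} \tag{1.3}$$

We show in Theorem 3.1 that, under Assumption 1.1, every regular run of an admissible rule has R-order at least $\lambda_n$. Theorem 4.1 gives, for every admissible rule, a twice continuously differentiable problem on which the R-order equals $\lambda_n$. A variant of this problem disproves both of Mannel's conjectures for $C^\infty$ functions.

The second number is the positive root $\rho_n$ of

$$\rho^{2n+1}=2\rho+1. \tag{1.4}$$

By Corollary 3.1, no such run has an exact Q-order below $\rho_n$. By Theorem 5.1, the exact Q-order is $\rho_n$ on an open set of starting data if $F$ is twice continuously differentiable and $F''(z^*)$ satisfies a mild nondegeneracy condition. For $n=1$, (1.4) gives the golden ratio.

All norms are Euclidean, arithmetic is exact, and $r_k=\|f_k\|$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. The adjugate of a matrix $B$ is $\operatorname{adj}(B)$, and the unit vectors are $e_1,\dots,e_n$. The matrix $N$ is defined by $Ne_1=0$ and $Ne_i=e_{i-1}$ for $i\ge2$.

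## 2. An expression for the secant step

The matrices $H_k$ need not converge to $F'(z^*)^{-1}$, so we follow the characteristic polynomial of the error instead of its norm. For a fixed nonsingular matrix $A$, let

$$G_k=I-AH_k,\qquad u_k=As_k,\qquad \xi_k=y_k-u_k,\qquad \gamma_k=1-v_k^Tf_{k+1}=-v_k^Tf_k.$$

Then (1.2) gives

$$u_k=-(I-G_k)f_k,\qquad f_{k+1}=G_kf_k+\xi_k, \tag{2.1a}$$

$$G_{k+1}=G_k+(I-G_k)f_{k+1}v_k^T,\qquad G_{k+1}y_k=\xi_k. \tag{2.1b}$$

Define the polynomials

$$p_k(t)=\det(I-tG_k)=\sum_{j=0}^np_{k,j}t^j,\qquad w_k(t)=\operatorname{adj}(I-tG_k)u_k=\sum_{j=0}^{n-1}w_{k,j}t^j,$$

and put $w_{k,n}=0$. The scaled step is the constant term, $u_k=w_{k,0}$. The following lemma shows that the two polynomials satisfy a closed recursion, apart from terms in $\xi_k$.

**Lemma 2.1.** *With $\zeta_k(t)=\operatorname{adj}(I-tG_k)AH_k\xi_k$,*

$$t\,w_{k+1}=\gamma_k(w_k-p_ku_k-t\zeta_k), \tag{2.2a}$$

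$$p_{k+1}=v_k^Tw_k+(v_k^T\xi_k)p_k-t\,v_k^T\zeta_k. \tag{2.2b}$$

**Proof.** Let $B=I-tG_k$ and $g=-AH_kf_{k+1}$. By (1.2),

$$g=G_ku_k-AH_k\xi_k,\qquad u_{k+1}=\gamma_kg,\qquad I-tG_{k+1}=B+tgv_k^T.$$

Cramer's rule gives $\operatorname{adj}(B+tgv_k^T)g=\operatorname{adj}(B)g$, so that $w_{k+1}=\gamma_k\operatorname{adj}(B)g$. The determinant formula for a rank-one change gives $p_{k+1}=p_k+t\,v_k^T\operatorname{adj}(B)g$. Since $t\operatorname{adj}(B)G_k=\operatorname{adj}(B)-p_kI$, we have

$$t\operatorname{adj}(B)g=w_k-p_ku_k-t\zeta_k.$$

Substituting this and using $1-v_k^Tu_k=v_k^T\xi_k$ proves (2.2). ∎

For affine $F$, the degrees fall by one every two iterations. This recovers Gay's termination theorem [8] and gives a formula for the last residual, which is needed in Section 4.

**Lemma 2.2.** *Let $F$ be affine with Jacobian $A$, and let $v_0,\dots,v_{2n-2}$ be defined. Then $G_{2n-1}$ is nilpotent, $f_{2n}=G_{2n-1}f_{2n-1}=0$, and*

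$$f_{2n-1}=-\det(G_0)\Big(\prod_{j=0}^{n-1}\gamma_{2j}\Big)\Big(\prod_{j=0}^{n-2}v_{2j+1}^Ty_{2j}\Big)y_{2n-2}. \tag{2.3}$$

**Proof.** Here $\xi_k=0$ and $u_k=y_k$. Induction in (2.2) gives

$$\deg w_k\le n-1-\lfloor k/2\rfloor,\qquad \deg p_k\le n-\lceil k/2\rceil.$$

Hence $p_{2n-1}=1$, so that $G_{2n-1}$ is nilpotent, and $w_{2n-1}=u_{2n-1}$. The identity $(I-tG_k)w_k=p_ku_k$ now yields $G_{2n-1}u_{2n-1}=0$. By (2.1a), $f_{2n-1}=-u_{2n-1}$ and $f_{2n}=0$.

The leading coefficients in (2.2) satisfy

$$w_{2j+1,n-j-1}=-\gamma_{2j}\,p_{2j,n-j}\,y_{2j},\qquad p_{2j+2,n-j-1}=v_{2j+1}^Tw_{2j+1,n-j-1}.$$

Starting from $p_{0,n}=(-1)^n\det G_0$ and ending at $w_{2n-1,0}=-f_{2n-1}$ gives (2.3). ∎

## 3. A guaranteed order of convergence

We now take $A=F'(z^*)$. For nonlinear $F$, termination is replaced by a bound on a product of at most $n$ residual ratios.

**Lemma 3.1.** *Let Assumption 1.1 hold, and consider a regular run of an admissible rule. There is a constant $C_1$ such that for every large $k$ there are indices $i_1<\dots<i_m=k$, with $m\le n$ and consecutive differences at most two, for which*

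$$\prod_{l=1}^m\frac{r_{i_l+1}}{r_{i_l}}\le C_1r_{i_1-1}. \tag{3.1}$$

**Proof.** For large $k$ we have $\|z_k-z^*\|\asymp\|u_k\|\asymp r_k$ and $\|\xi_k\|=O(r_k^2)$. Admissibility gives $\|v_k\|=O(1/r_k)$ and $\gamma_k\to1$. As $G_k$ is bounded, the coefficients of $t^j$ in (2.2) satisfy

$$w_{k+1,j-1}=\gamma_k(w_{k,j}-p_{k,j}u_k)+O(r_k^2),\qquad p_{k+1,j}=v_k^Tw_{k,j}+O(r_k) \tag{3.2}$$

for $j=1,\dots,n$. Let $\omega_{k,j}=\|w_{k,j}\|/r_k$. Inserting the second relation, with index $k-1$, into the first gives

$$\frac{r_{k+1}}{r_k}\,\omega_{k+1,j-1}\le C\max\{\omega_{k,j},\ \omega_{k-1,j},\ r_{k-1}\}. \tag{3.3}$$

Start with $j=1$, where $\omega_{k+1,0}\asymp1$. If the maximum equals $r_{k-1}$, stop. Otherwise it equals $\omega_{k'+1,j}$ for some $k'\in\{k-1,k-2\}$. In that case, multiply by $r_{k'+1}/r_{k'}$ and apply (3.3) with $k'$ and $j+1$. Since $\omega_{i,n}=0$ for all $i$, this process stops after at most $n$ applications, and (3.1) follows. ∎

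The weakest instance of (3.1) uses every second ratio. If that instance occurs for two consecutive values of $k$, the two products have no ratio in common and may be multiplied. This is the source of the improvement on Gay's bound.

**Theorem 3.1.** *Let Assumption 1.1 hold and let $n\ge2$. For every regular run of an admissible rule there is a $c>0$ such that*

$$\|z_k-z^*\|\le\exp(-c\lambda_n^k)\quad\text{for all large }k.$$

*In particular, this holds for Broyden's two methods under the conditions of Theorem 1.1.*

**Proof.** Write $\lambda=\lambda_n$ and $P=2n-1$, so that $\lambda^P\le2$, $\lambda^{2P+1}\le5$ and $1<\lambda<1.3$. Let

$$a_k=-\log(C_1r_k),\qquad b_k=a_k+a_{k-1},\qquad c_k=3a_k+2a_{k-1}.$$

For large $k$, the sequence $a_k$ is positive and increasing, and (3.1) reads

$$\sum_{l=1}^m(a_{i_l+1}-a_{i_l})\ge a_{i_1-1}. \tag{3.4}$$

Fix one such index set for each $k$. The sum is at most $a_{k+1}-a_{i_1}$, so $a_{k+1}\ge b_{i_1}$. Moreover, $i_1\ge k-P+1$. Call $k$ *extreme* if $i_1=k-P+1$, in which case the indices are $k-P+1,k-P+3,\dots,k$.

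We prove by induction that

$$b_k\ge\beta\lambda^k,\qquad c_k\ge\beta\lambda^{k+P+1}. \tag{3.5}$$

Choose $\beta>0$ so that (3.5) holds for $P+1$ consecutive large indices. Assume that it holds from there up to $k$, and let $j=k-P$. There are three cases.

(i) If $k-1$ is not extreme, then $a_{k+1}\ge a_k\ge b_{j+1}$. Hence

$$b_{k+1}\ge2\beta\lambda^{j+1},\qquad c_{k+1}\ge5\beta\lambda^{j+1}. \tag{3.6}$$

Since $2\ge\lambda^P$ and $5\ge\lambda^{2P+1}$, these imply the two inequalities of (3.5) for $k+1$.

(ii) If $k$ is not extreme, then $a_{k+1}\ge b_{j+2}$, while $a_k\ge b_j$ always holds. As $1+\lambda^2\ge2\lambda$ and $2+3\lambda^2\ge5\lambda$, we again obtain (3.6).

(iii) If both $k-1$ and $k$ are extreme, their index sets partition $\{j,\dots,k\}$. Adding the two inequalities (3.4) gives $a_{k+1}\ge a_j+b_j$. Together with $a_k\ge b_j$ and $a_j\ge b_j/2$, this yields

$$b_{k+1}\ge2b_j+a_j=c_j\ge\beta\lambda^{k+1},\qquad c_{k+1}\ge5b_j+3a_j\ge6.5\,b_j\ge5\beta\lambda^{j+1}.$$

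Thus (3.5) holds for $k+1$ in all cases. The theorem follows from $a_k\ge b_k/2$ and $\|z_k-z^*\|\asymp r_k$. ∎

A higher order is guaranteed if the errors decrease evenly.

**Corollary 3.1.** *If a run as in Theorem 3.1 has an exact Q-order $\mu$, then $\mu\ge\rho_n$.*

**Proof.** We may assume that $\mu$ is finite. Divide (3.4) by $a_{i_1-1}$ and let $k\to\infty$. Since $\mu\ge1$ and $i_l-i_1\le2(l-1)$, we get

$$\mu(\mu-1)(1+\mu^2+\dots+\mu^{2n-2})\ge1.$$

Multiplication by $\mu+1$ gives $\mu^{2n+1}\ge2\mu+1$. ∎

## 4. Problems on which the guaranteed order is attained

We choose the values $f_k$ while the method runs, and construct $F$ afterwards. This general device goes back at least to Brent, Winograd and Wolfe [2]. Here the values come from an affine map, which is changed slightly each time the method is about to terminate. The first task is to find affine runs of full length that can be repeated indefinitely, whatever the rule.

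Identify $b\in\mathbb R^n$ with the polynomial $b_1+b_2x+\dots+b_nx^{n-1}$. Let $q_0=1$ and

$$q_k(x)={}_2F_1\big(\lfloor k/2\rfloor-n+1,\ \lceil k/2\rceil;\ k;\ x\big),\qquad k=1,\dots,2n-1.$$

These are polynomials of degree less than $n$, with $q_k(0)=1$ and $q_1=(1-x)^{n-1}$. They satisfy

$$q_{k+1}-q_k=\beta_kx\,q_{k+2},\qquad\beta_k\ne0,\qquad k=0,\dots,2n-3. \tag{4.1}$$

For $k=0$ this is the binomial theorem, with $\beta_0=1-n$. For $k\ge1$ it follows from Gauss's relation [15, Chapter XVIII],

$${}_2F_1(a,b+1;c+1;x)-{}_2F_1(a,b;c;x)=\frac{a(c-b)}{c(c+1)}\,x\,{}_2F_1(a+1,b+1;c+2;x),$$

and the symmetry of ${}_2F_1$ in its first two arguments. The coefficients are $\beta_{2j}=(j-n+1)/(4j+2)$ for $j\ge1$ and $\beta_{2j+1}=(j+n)/(4j+2)$ for $j\ge0$.

Fix an admissible rule and $\theta\in(0,1/8]$. For a matrix $G$, let

$$X(G)=\begin{pmatrix}G^{n-1}e_n&\cdots&Ge_n&e_n\end{pmatrix},\qquad S(G,\tau)=X(G)\operatorname{diag}(1,\tau,\dots,\tau^{n-1}).$$

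Let $\mathcal N$ be the set of nilpotent matrices in a closed ball around $\theta N$. The radius is positive, at most $\theta$, and so small that $X(G)$ is nonsingular on the ball. For $G\in\mathcal N$ and $S=S(G,\tau)$, we have $GS=\tau SN$, and the null space of $G$ is spanned by $X(G)e_1$. Implied constants in this section depend only on $n$, $\theta$ and the rule, unless otherwise stated.

**Lemma 4.1.** *Let $\tau>0$ be sufficiently small, and let $G\in\mathcal N$ and $\alpha>0$. Suppose that from some iteration on, renumbered as iteration zero, the values $f_k$ are those of an affine map with Jacobian $A$, and that*

$$\|A-I\|\le\tfrac12,\qquad f_0=\alpha S(G,\tau)q_1,\qquad\|G_0-G\|\le\tau^{n+1}.$$

*Then $v_0,\dots,v_{2n-2}$ are defined, $\|G_k-G\|=O(\tau)$ for $k\le2n-1$, and*

$$r_k\asymp\alpha\tau^k\quad(k\le2n-2),\qquad r_{2n-1}\asymp\tau^{1-n}|\det G_0|\,r_{2n-2}. \tag{4.2}$$

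**Proof.** With $S=S(G,\tau)$, let

$$\hat G_k=\frac{S^{-1}G_kS}{\tau},\qquad\hat f_k=\frac{S^{-1}f_k}{\alpha\tau^k},\qquad\hat v_k=\alpha\tau^kS^Tv_k,\qquad\hat y_k=\tau\hat f_{k+1}-\hat f_k.$$

For an affine map, $f_{k+1}=G_kf_k$ and $G_{k+1}=G_k(I-y_kv_k^T)$. Hence

$$\hat f_{k+1}=\hat G_k\hat f_k,\qquad\hat G_{k+1}=\hat G_k(I-\hat y_k\hat v_k^T),\qquad\hat v_k^T\hat y_k=1.$$

Let $\mu_k=\beta_0\cdots\beta_{k-1}$, and let $K_k$ be the linear map $b\mapsto(b-b(0)q_k)/x$. We claim that for $k\le2n-2$,

$$\hat f_k=\mu_kq_{k+1}+O(\tau),\qquad\hat G_k=K_k+O(\tau),\qquad G_k=G+O(\tau). \tag{4.3}$$

This holds for $k=0$, since $K_0=N$ and $\|S^{-1}\|=O(\tau^{1-n})$.

Assume (4.3) for some $k$. Then $f_k=\alpha\tau^k(\mu_kX(G)e_1+O(\tau))$, so $r_k\asymp\alpha\tau^k$, and $r_{k+1}=O(\alpha\tau^{k+1})$. The matrix $H_k=A^{-1}(I-G_k)$ and its inverse have norm at most $3$. By admissibility, $\|v_k\|=O(1/r_k)$. Therefore $\gamma_k=1+O(\tau)$, and $G_{k+1}=G_k+O(\tau)$ by (2.1b).

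The bound on $v_k$ also shows that $\hat v_k$ is bounded and that its components $2,\dots,n$ are $O(\tau)$. The condition $\hat v_k^T\hat y_k=1$ then forces

$$\hat v_k=-e_1/\mu_k+O(\tau). \tag{4.4}$$

For $k\le2n-3$, we have $K_kq_{k+1}=\beta_kq_{k+2}$ by (4.1), and $K_k(I-q_{k+1}e_1^T)=K_{k+1}$ by definition. This proves (4.3) for $k+1$.

Finally, (4.3) and (4.4) give $|v_{2j+1}^Ty_{2j}|\asymp1/\tau$ for $j\le n-2$. The estimate of $r_{2n-1}$ now follows from (2.3). ∎

By (4.4), all admissible rules behave alike on these runs. We now join the runs together.

**Theorem 4.1.** *Let $n\ge2$ and $\varepsilon>0$, and let an admissible rule be given. There are a function $F\in C^2(\mathbb R^n;\mathbb R^n)$, satisfying Assumption 1.1 with a global constant $L$, and a point $z_0$ with*

$$L\|F'(z^*)^{-1}\|\,\|z_0-z^*\|\le\varepsilon,$$

*such that the run with $H_0=F'(z_0)^{-1}$ is regular and has R-order exactly $\lambda_n$.*

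**Proof.** We choose $\theta$, then $\tau$, and then $\alpha$ sufficiently small. The run consists of cycles $j=0,1,\dots$. Cycle $j$ uses the parameter $\tau_j=2^{-j}\tau$ and an affine map $F_j$ with Jacobian $A_j$. Let $R_j$ be the norm of its first residual. We start with

$$F_0(z)=z,\qquad H_0=I-\theta N,\qquad z_0=\alpha S(\theta N,\tau)q_1.$$

*One cycle.* Suppose that the hypotheses of Lemma 4.1 hold at the start of cycle $j$. Supply the values of $F_j$ as long as they are nonzero, and let $l=l_j$ be the last such index. By Lemmas 2.2 and 4.1, the cycle has $2n-1$ indices if its initial error matrix $I-A_jH$ is singular, and $2n$ indices otherwise.

An update with a zero residual would leave $H_l$ unchanged. In both cases, therefore, $G=I-A_jH_l$ is nilpotent, $Gf_l=0$ and $A_js_l=-f_l$. The matrix $G$ differs by $O(\tau_j)$ from the element of $\mathcal N$ used at the start of the cycle. Since $\sum_j\tau_j=2\tau$, it belongs to $\mathcal N$.

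*Passing to the next cycle.* Instead of the value zero, let $f_{l+1}$ be the positive multiple of $S(G,\tau_{j+1})q_1$ of norm $\eta_jr_l$, where the small number $\eta_j$ is specified below. The rule returns $v_l$, and

$$H_{l+1}=H_lT,\qquad T=I-f_{l+1}v_l^T=I+O(\eta_j).$$

We use two kinds of change, both satisfying $F_{j+1}(z_{l+1})=f_{l+1}$.

A *tilt* is given by

$$\eta_j=\tau_jr_{l-1},\qquad F_{j+1}(z)=f_l+T^{-1}A_j(z-z_l).$$

Since $T^{-1}=I+f_{l+1}v_l^T/\gamma_l$, the value at $z_{l+1}$ is indeed $f_l-T^{-1}f_l=f_{l+1}$. The new error matrix is $T^{-1}GT$. It is singular, so the next cycle has $2n-1$ indices.

A *shift* is given by

$$\eta_j=\tau_jr_l,\qquad F_{j+1}(z)=F_j(z)+f_{l+1}.$$

The new error matrix is $G+(I-G)f_{l+1}v_l^T$. As $\operatorname{adj}(G)=\pm G^{n-1}$, its determinant is $\pm v_l^TG^{n-1}f_{l+1}$. Since $N^{n-1}q_1=\pm e_1$, the vector $G^{n-1}f_{l+1}$ is parallel to $f_l$ and has norm $\asymp\tau_{j+1}^{n-1}r_{l+1}$. Also $|v_l^Tf_l|\asymp1$, so the determinant has modulus $\asymp\tau_{j+1}^{n-1}\eta_j$. By (4.2), the next cycle has $2n$ indices, and its last residual has norm

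$$r_{l+2n}\asymp\eta_j\tau_{j+1}^{2n-2}R_{j+1}. \tag{4.5}$$

It remains to check that Lemma 4.1 applies again. For both changes, the new error matrix is $G+O(\eta_j)$ and $A_{j+1}=A_j+O(\eta_j)$. Furthermore, $\eta_j\le\tau_jR_j$ and $R_{j+1}\le R_j^2$, so that $\eta_j\le R_0^{2^j}$. For small $\alpha$, the hypotheses therefore hold for every cycle.

*The rate.* Write $\approx$ for equality up to constants and bounded powers of $\tau_j$. If only tilts are used, each cycle has $2n-1$ indices and $R_{j+1}\approx R_j^2$.

Suppose instead that a shift follows each even cycle and a tilt follows each odd cycle. For even $j$, all residuals in cycle $j$ have norm $\approx R_j$, and $\eta_j\approx R_j$. The first $2n-1$ residuals in cycle $j+1$ have norm $\approx R_j^2$, and by (4.5) the last has norm $\approx R_j^3$. The tilt then gives $R_{j+2}\approx R_j^5$, after $4n-1$ iterations in all.

The numbers $|\log\tau_j|$ grow only linearly in $j$. The two schedules thus give

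$$-\log r_k\le C\,2^{k/(2n-1)}\qquad\text{and}\qquad-\log r_k\le C\,5^{k/(4n-1)}, \tag{4.6}$$

respectively, where $C$ also depends on $\tau$ and $\alpha$. We use the slower schedule.

*Construction of $F$.* For $k$ in cycle $j$, we have $\|s_k\|\asymp r_k$ and $r_{k+1}/r_k=O(\tau_j)$. Hence $z_k$ converges Q-superlinearly to a point $z^*$, and $d_k=\|z_k-z^*\|$ satisfies $d_k\asymp r_k$ and $d_{k+1}\le d_k/4$. The maps $F_j$ converge to $A(z-z^*)$, where $A=I+O(\tau)$. For $k$ in cycle $j$, let

$$\nu_k=f_k-A(z_k-z^*)=\sum_{i\ge j}\big(F_i(z_k)-F_{i+1}(z_k)\big).$$

A shift contributes $\eta_ir_{l_i}\le\tau_ir_k^2$ in norm. A tilt contributes $O(\eta_i\|z_k-z_{l_i}\|)$. This is zero if $k=l_i$, and $O(\tau_ir_k^2)$ if $k<l_i$. Consequently,

$$\|\nu_k\|=O(\tau_jd_k^2). \tag{4.7}$$

Fix a $C^\infty$ function $\chi$ that equals one near the origin and vanishes outside the ball of radius $1/2$. Let $\chi_k(z)=\chi((z-z_k)/d_k)$. These functions have disjoint supports. Define

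$$F(z)=A(z-z^*)+\sum_{k\ge0}\chi_k(z)\nu_k+\chi_0(z)(H_0^{-1}-A)(z-z_0).$$

Then $F(z_k)=f_k$ and $F'(z_0)=H_0^{-1}$, so the method reproduces the constructed run, which is regular.

By (4.7), the derivative of order $m\le2$ of the sum is $o(\|z-z^*\|^{2-m})$ as $z\to z^*$. Thus $F\in C^2$, $F(z^*)=0$ and $F'(z^*)=A$. Moreover, $d_0\sup\|F''\|\le C_0\theta+O(\tau)$, where $C_0$ depends only on $\chi$. This gives the required bound involving $\varepsilon$. By (4.6) the R-order is at most $\lambda_n$, and Theorem 3.1 gives equality. ∎

With smaller changes, the same construction settles the conjectures of Mannel [13] for infinitely differentiable functions.

**Corollary 4.1.** *For $n\ge2$ and every admissible rule, there are a $C^\infty$ function $F$ satisfying Assumption 1.1 and a regular run, started as in Theorem 4.1, such that*

$$\sup_k\frac{\|z_{k+2n-1}-z^*\|}{\|z_k-z^*\|^2}=\infty,\qquad\sup_k\frac{\|z_{k+1}-z^*\|}{\|z_k-z^*\|^\mu}=\infty\quad\text{for every }\mu>1.$$

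**Proof.** Use only shifts, with $\eta_j=\tau_jr_{l_j}^{j+1}$. The construction applies as before, and (4.7) becomes $\|\nu_k\|=O(\tau_jr_k^{j+2})$. All derivatives of $\sum_k\chi_k\nu_k$ now vanish to infinite order at $z^*$, so $F\in C^\infty$.

Let $k=l_j+1$, so that $r_k=\eta_jr_{l_j}$. By (4.5) and (4.2),

$$\frac{r_{k+2n-1}}{r_k^2}\asymp\frac{\tau_{j+1}^{2n-2}}{r_{l_j}},\qquad\frac{r_{k+1}}{r_k^\mu}\asymp\frac{\tau_{j+1}}{r_k^{\mu-1}}.$$

Both ratios tend to infinity, since $r_k\le r_{l_j}\le R_0^{2^j}$. ∎

## 5. An exact Q-order on an open set of starting data

The functions of Section 4 are adapted to the rule. The order $\rho_n$, in contrast, occurs for a given function and persists under small changes of the starting data. The following theorem applies, for example, to the quadratic map $F(z)=z+(e_1^Tz)^2e_2$.

**Theorem 5.1.** *Let $n\ge2$, let Assumption 1.1 hold, and let $F$ be $C^2$ near $z^*$. Assume that $F'(z^*)h$ and $F''(z^*)[h,h]$ are linearly independent for some $h$. Given an admissible rule, every neighborhood of $(z^*,F'(z^*)^{-1})$ contains a nonempty open set of pairs $(z_0,H_0)$ from which the run is regular and has exact Q-order $\rho_n$.*

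**Proof.** Let $A=F'(z^*)$ and $\rho=\rho_n$. Choose a nonsingular matrix $X$ whose first column is $Ah$ and whose last column is a multiple of $F''(z^*)[h,h]$. Then $\Gamma=XNX^{-1}$ satisfies

$$\operatorname{adj}(\Gamma)F''(z^*)[h,h]\ne0. \tag{5.1}$$

Multiplying column $i$ of $X$ by $\theta^{1-i}$ multiplies $\Gamma$ by $\theta$. We may therefore assume that $\|\Gamma\|\le1/4$ and that $(z^*,A^{-1}(I-\Gamma))$ is interior to the given neighborhood. Below, $T$ is a large parameter, and implied constants are independent of $T$ and $k$.

*A linear recursion.* Let $x_k\in\mathbb R^{2n}$ have the components

$$a=-\log r_k,\qquad P_j=-\log|p_{k,j}|\quad(1\le j\le n),\qquad W_j=-\log\frac{\|w_{k,j}\|}{r_k}\quad(1\le j<n).$$

We will show that

$$x_{k+1}=\Lambda x_k+O(1), \tag{5.2}$$

where $\Lambda$ is the linear map given by

$$a'=a+P_1,\qquad P_n'=a,\qquad P_j'=W_j,\qquad W_j'=P_{j+1}-P_1\qquad(1\le j<n).$$

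Every complex root $\mu\ne-1$ of (1.4) is an eigenvalue of $\Lambda$, with eigenvector

$$a=1,\qquad P_j=(\mu-1)(1+\mu^2+\dots+\mu^{2j-2}),\qquad W_j=\mu P_j.$$

The roots are simple, since a multiple root would require $(2n+1)^{2n+1}=2(4n)^{2n}$. Thus $\Lambda$ has $2n$ distinct eigenvalues. Every root other than $\rho$ satisfies $|\mu|^{2n+1}<2|\mu|+1$, and hence $|\mu|<\rho$. The eigenvector $x^*$ belonging to $\rho$ satisfies

$$0<P_1^*<W_1^*<P_2^*<\dots<W_{n-1}^*<P_n^*<1. \tag{5.3}$$

*Starting data.* Define $b,c\in\mathbb R^n$ by $b_1=1$, $b_{j+1}=\exp(-TW_j^*)$ and $c_j=\exp(-TP_j^*)$. Let

$$G_0=X(N-ce_1^T)X^{-1},\qquad u_0=e^{-T}Xb.$$

These determine $H_0$, and they determine $z_0$ through (2.1a) and the local inverse of $F$. As $T\to\infty$, the pair $(z_0,H_0)$ tends to $(z^*,A^{-1}(I-\Gamma))$.

We have $p_0=1+\sum_jc_jt^j$. The components $U_i$ of $e^{T}X^{-1}w_0$ satisfy

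$$U_i-tU_{i+1}+tc_iU_1=p_0b_i,\qquad U_{n+1}=0.$$

Multiplying by $t^{i-1}$ and summing gives $U_1=\sum_jb_{j+1}t^j$. If $U_{i,j}$ denotes the coefficient of $t^j$ in $U_i$, then $U_{i,n}=0$ and

$$U_{i+1,j}=U_{i,j+1}+c_ib_{j+1}-c_{j+1}b_i.$$

By (5.3) and induction on $i$, it follows that $U_{i,j}=o(b_{j+1})$ for $i\ge2$ as $T\to\infty$. Hence

$$w_{0,j}=e^{-T}b_{j+1}(Ah+o(1))\quad(0\le j<n),\qquad x_0=Tx^*+O(1). \tag{5.4}$$

For each $T$, these estimates and $G_0=\Gamma+o(1)$ remain valid on a sufficiently small open set around $(z_0,H_0)$. We start anywhere in this set.

*Induction.* Fix a small $\delta>0$, independent of $T$. Assume that (5.2) holds for all indices below $k$. Assume also that $\|z_k-z^*\|\le\delta$, that $\|G_k-\Gamma\|\le\delta$, and that each $w_{k,j}$, $0\le j<n$, makes an angle of at most $\delta$ with the line through $Ah$.

Since $\|\Lambda^i\|=O(\rho^i)$, we have

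$$x_k=\rho^k(Tx^*+O(1)). \tag{5.5}$$

Let $\epsilon_k=\exp(-\sigma T\rho^k)$, where $\sigma$ is half the smallest gap in (5.3). For large $T$, each term in the list

$$1,\quad|p_{k,1}|,\quad\frac{\|w_{k,1}\|}{r_k},\quad|p_{k,2}|,\quad\dots,\quad\frac{\|w_{k,n-1}\|}{r_k},\quad|p_{k,n}|,\quad r_k \tag{5.6}$$

is then at most $\epsilon_k$ times its predecessor.

We have $G_ku_k=w_{k,1}-p_{k,1}u_k$ and $\|\xi_k\|=O(r_k^2)$, so (2.1a) gives $r_{k+1}=O(\epsilon_kr_k)$. Admissibility now yields

$$\|v_k\|=O(1/r_k),\qquad\gamma_k=1+O(\epsilon_k),\qquad G_{k+1}=G_k+O(\epsilon_k).$$

Thus (3.2) is valid. Its first relation and (5.6) give

$$w_{k+1,j-1}=-p_{k,j}\big(u_k+O(\epsilon_kr_k)\big),\qquad j=1,\dots,n. \tag{5.7}$$

As $r_{k+1}\asymp\|w_{k+1,0}\|$, this proves (5.2) for the components $a$ and $W_j$.

Next, $v_k^Tu_k=1+O(r_k)$, and $w_{k,j}$ is within the angle $2\delta$ of the line through $u_k$. For small $\delta$, the second relation of (3.2) and (5.6) give $|p_{k+1,j}|\asymp\|w_{k,j}\|/r_k$ for $1\le j<n$. This proves (5.2) for $P_1,\dots,P_{n-1}$.

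For the last component, (2.1b) gives

$$\det(G_{k+1})\,y_k=\operatorname{adj}(G_{k+1})\xi_k.$$

Since $z_k-z^*=-s_k+O(\epsilon_kr_k)$, Taylor's formula yields

$$\xi_k=-\tfrac12F''(z^*)[s_k,s_k]+o(r_k^2),$$

uniformly in $k$ as $T\to\infty$. The step $s_k$ is within the angle $O(\delta)$ of the line through $h$. For small $\delta$ and large $T$, (5.1) therefore gives $|p_{k+1,n}|=|\det G_{k+1}|\asymp r_k$. This completes the proof of (5.2) for the index $k$.

Finally, $\sum_k\epsilon_k\to0$ as $T\to\infty$. The bounds on $r_{k+1}$ and $G_{k+1}-G_k$, together with (5.4) and (5.7), thus preserve the three conditions involving $\delta$. The induction continues for all $k$, and the run is regular.

*The order.* The matrices $\rho^{-k}\Lambda^k$ converge to a projection onto the line through $x^*$. By (5.2), $\rho^{-k}x_k$ converges to a multiple of $x^*$, and by (5.5) the multiple is positive. Hence $\log r_{k+1}/\log r_k\to\rho$. Since $\|z_k-z^*\|\asymp r_k$, the exact Q-order is $\rho$. ∎

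## 6. Summary and discussion

Under Assumption 1.1 and with unit steps, the worst-case local R-order of Broyden's two methods is $\lambda_n$, and their least possible exact Q-order is $\rho_n$. The same holds for the regular runs of every admissible rule. We do not claim that every admissible rule converges locally.

The two ways of reusing a factorization can now be compared. Count a Jacobian as $n$ evaluations of $F$, and a Jacobian-vector product as one. Forsgren's cycle [7] with $2^m-1$ solves then has order at least $2^{m/(n+2^m-1)}$ per evaluation, and $m=1$ is Newton's method. Table 1 lists some values.

| $n$ | $\lambda_n$ | $\rho_n$ | Newton's method | Cycle of [7], best $m$ |
|---|---|---|---|---|
| 2 | 1.2585 | 1.2906 | 1.2599 | 1.3195 |
| 3 | 1.1487 | 1.1900 | 1.1892 | 1.2599 |
| 4 | 1.1041 | 1.1412 | 1.1487 | 1.2190 |
| 10 | 1.0372 | 1.0555 | 1.0650 | 1.1301 |

Table 1: Order of convergence per evaluation.

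Substitution in (1.4) shows that the cycle with $m=2$ exceeds $\rho_n$ for every $n\ge2$, and that Newton's method does so for $n\ge4$. As $n\to\infty$,

$$\log\lambda_n\sim\frac{\log2}{2n},\qquad\log\rho_n\sim\frac{\log3}{2n},$$

whereas the logarithm of the order guaranteed by the best cycle is asymptotic to $(\log n)/n$. In the worst case, admissible rank-one updating thus loses a factor of order $\log n$ in asymptotic efficiency per evaluation, even for quadratic $F$. In return, it needs no further factorizations.

Two questions remain. The problems of Theorem 4.1 are only shown to be $C^2$, and for $C^\infty$ or analytic functions our results only place the worst-case R-order in $[\lambda_n,\rho_n]$. We also do not know whether, under the assumptions of Theorem 5.1, Broyden's methods have exact Q-order $\rho_n$ for almost all starting data near the solution.
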